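# Simulator Access vs. Online Interaction: A Minimax Analysis of Maximum Trajectory Entropy Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data is needed to learn a policy that maximizes trajectory entropy in an unknown Markov decision process with $S$ states, $A$ actions and horizon $H$. The previous guarantees for accuracy $\epsilon$ were $\widetilde O(H^8S^4A/\epsilon)$ and $\widetilde O(H^3SA/\epsilon^2+H^3S^2A/\epsilon)$ episodes. We show that the minimax number of episodes is
$$\Theta\Big(\frac{HS^2A}{\epsilon\log S}\Big)+\widetilde\Theta\Big(\frac{H^3SA}{\epsilon}\Big),$$
where the first term is sharp up to absolute constants. With a simulator, counting transitions, the first term becomes $\Theta\big(H^{3/2}S^2A/(\sqrt\epsilon\log S)\big)$ at constant confidence. Our starting point is an argument that Nika et al. (2024) used for direct preference optimization. When the regularizer acts on the law of states and actions, dual variables cancel along trajectories, and the gap is a divergence that is quadratic in the estimation error. We combine this with a randomized correction of the bias of entropy estimates, and with an exploration routine that loses no logarithmic factor in coverage.

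## 1. Introduction

An agent that receives no reward can still try to make its behavior as diverse as possible. One measure of diversity is the entropy of its trajectory (Ekroot & Cover, 1993; Savas et al., 2020). Tiapkin et al. (2023) introduced the problem of maximizing this entropy when the transitions are unknown, and called it *maximum trajectory entropy exploration* (MTEE). They proved that it admits a $1/\epsilon$ rate, in contrast with the $1/\epsilon^2$ rate of ordinary reinforcement learning (RL). Their two upper bounds are incomparable. To our knowledge, no lower bound is known and the optimal rate has remained open.

| Access | Source | Sample complexity |
|---|---|---|
| Online (episodes) | Tiapkin et al. (2023) | $\widetilde O(H^3SA/\epsilon^2+H^3S^2A/\epsilon)$ |
| Online (episodes) | Tiapkin et al. (2023) | $\widetilde O(H^8S^4A/\epsilon)$ |
| Online (episodes) | Theorems 5.1, 5.2 | $\Theta\big(\frac{HS^2A}{\epsilon\log S}\big)+\widetilde\Theta\big(\frac{H^3SA}{\epsilon}\big)$ |
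| Simulator (transitions) | Theorems 4.1, 4.2 | $\Theta\big(\frac{H^{3/2}S^2A}{\sqrt\epsilon\log S}\big)+\widetilde\Theta\big(\frac{H^3SA}{\epsilon}\big)$ |

*Table 1. Bounds for MTEE at constant confidence. A tilde hides logarithmic factors, and a plain $\Theta$ hides only absolute constants.*

MTEE is an entropy-regularized RL problem whose reward is the entropy of the next-state distribution. This reward is never observed, and it has no unbiased estimator from a fixed number of samples. This raises two questions.

*Must the learner pay for estimating all these entropies? How does the price depend on its access to the environment?*

We approach them through an idea from preference learning. To analyze direct preference optimization in deterministic MDPs, Nika et al. (2024) regularize the occupancy measure instead of the policy. They write the reward as a log-density plus differences of dual variables, which cancel along a trajectory. The regularized gap is then a KL divergence, and so it scales with the square of the estimation error.

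Trajectory entropy is a regularizer of the same kind, placed on the law of the whole path. With stochastic transitions it contains an unknown term, the transition entropy, which vanishes in their setting. The error being squared is now a large-alphabet bias, and this leads to new rates. Our contributions are as follows.

- **Simulator access.** We prove matching bounds in which the $S^2$ term scales as $H^{3/2}/\sqrt\epsilon$. The algorithm turns the bias of the entropy estimates into independent noise, so that it partly cancels along a trajectory.
- **Online interaction.** We prove matching bounds in which the $S^2$ term scales as $H/\epsilon$. The upper bound improves both earlier guarantees and has no burn-in term.
- **Coverage.** To keep the factor $1/\log S$ online, we give a routine whose counts after $n$ episodes satisfy $\mathbb E_\pi\sum_h 1/(N_h(s_h,a_h)+\widetilde O(H^2))\le C\,HSA/n$ for every policy $\pi$, with an absolute constant $C$.

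## 2. Related Work

**Maximum entropy exploration.** Hazan et al. (2019) maximize the entropy of the visitation distribution, which is a different objective. Tiapkin et al. (2023) study both objectives and are the closest prior work. Like their second algorithm, ours explores first and then solves empirical soft Bellman equations.

**Regularized RL.** For policy regularization, the expression of the gap as a KL divergence between path laws is standard (Nachum et al., 2017). Tiapkin et al. (2024) obtain $\widetilde O(H^5S^2A/\epsilon)$ online episodes at unit temperature. Liu (2026) finds the minimax rate for discounted MDPs with a simulator and known rewards. Neither result treats a reward that is a nonlinear function of the unknown kernel.

**Entropy estimation.** The $S/\log S$ sample size for a single distribution is due to Valiant & Valiant (2011). Jiao et al. (2015) and Wu & Yang (2016) found the minimax risk. Han et al. (2018) obtain $S^2/\log S$ for the entropy rate of an uncontrolled chain, and Weinberger & Yemini (2023) study bandits with entropy rewards. Lemmas F.1 and F.3 are versions of the known single-distribution bounds, proved here in the form we need. The first uses the smoothing of Orlitsky et al. (2016), and the second uses moment matching. Randomized bias correction is due to McLeish (2011) and Rhee & Glynn (2015).

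**Exploration for coverage.** Inverse-count objectives appear in Ménard et al. (2021), Li et al. (2024) and Amortila et al. (2024). The reward-agnostic guarantee of Ridel & Cohen (2026) has an additive $\widetilde O(H^4S^2A/\epsilon)$ term, which exceeds our entire budget. We avoid such a term by estimating differences of value functions, as in Sidford et al. (2018), on dyadic blocks, as in Dwork et al. (2010).

## 3. Formal Setting

**Notation.** Logarithms are natural, $\mathrm{Ent}$ is Shannon entropy, and $pV=\sum_sp(s)V(s)$. The letters $c,C$ denote positive absolute constants that may change between lines. For $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, put
$$Z=HSA,\qquad \bar S=\frac S{\log S},\qquad R=H\big(2+\log(SA)\big),\qquad \ell=C_0\log\frac{HSA}{\epsilon\delta},$$
where $C_0$ is a large absolute constant, chosen last.

### 3.1 Preliminaries

The MDP has $S,A,H\ge2$ and a fixed initial state $s_1$. A *triple* is $z=(h,s,a)$. For $h<H$ it has an unknown next-state distribution $P_z$. A policy $\pi$, possibly history-dependent, induces a law $q^\pi$ on trajectories $\tau=(z_1,\dots,z_H)$.

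Let $r^*(z)=\mathrm{Ent}(P_z)$ for $h<H$, and let $r^*=0$ at step $H$. By the chain rule, the trajectory entropy is
$$\Phi(\pi)=\mathrm{Ent}(q^\pi)=\mathbb E_\pi\sum_h\big[r^*(z_h)-\log\pi(a_h\mid\text{history})\big].$$

### 3.2 Access Models

With a *simulator*, each query names a triple $z$ and returns a draw from $P_z$. With *online interaction*, each query names a policy and returns one trajectory from $s_1$. In both models, the queries and the stopping time may be adaptive.

### 3.3 Performance Metric

The suboptimality gap is $G(\pi)=\max_{\pi'}\Phi(\pi')-\Phi(\pi)$. An algorithm is $(\epsilon,\delta)$-PAC if, on every MDP, its output has gap at most $\epsilon$ with probability at least $1-\delta$. Let $\mathsf N_{\rm sim}$ and $\mathsf N_{\rm on}$ be the least worst-case expected number of queries of such an algorithm in the two models.

We need the gap identity in a slightly larger class of problems. Let $r$ be any reward. After acting at $z$, the trajectory is *killed*, meaning that it ends, with probability $\kappa(z)$. Let $\Phi_{r,\kappa}(\pi)$ be the expected sum of $r-\log\pi$ along the killed trajectory. Soft value iteration sets $V_{H+1}=0$ and
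$$Q(z)=r(z)+(1-\kappa(z))P_zV_{h+1},\quad V_h(s)=\log\sum_ae^{Q(h,s,a)},\quad \pi_r(a|h,s)=e^{Q(h,s,a)-V_h(s)}.\tag{1}$$

**Lemma 3.1.** *For every policy $\pi$, $\Phi_{r,\kappa}(\pi)=V_1(s_1)-\mathrm{KL}(q^\pi\|q^{\pi_r})$, where both laws are those of killed trajectories.*

*Proof.* By (1), $r(z_h)=\log\pi_r(a_h|h,s_h)+V_h(s_h)-(1-\kappa(z_h))P_{z_h}V_{h+1}$. The expected sum of the last two terms telescopes to $V_1(s_1)$. $\square$

In particular, with $\kappa=0$, we have $G(\pi)=\mathrm{KL}(q^\pi\|q^{\pi_{r^*}})$.

## 4. Simulator Access

### 4.1 Theoretical Results

**Theorem 4.1.** *For all $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$,*
$$\mathsf N_{\rm sim}\le C\,\frac{H^{3/2}S^2A\log(1/\delta)}{\sqrt\epsilon\,\log S}+C\,\frac{H^3SA\,\ell^{10}}{\epsilon}.$$

*Proof sketch.* From $N$ samples, an entropy can be estimated with bias of order $\bar S/N$. We refine the estimate at randomly chosen triples and divide each refinement by its selection probability. This costs $O(N)$ samples per triple on average. It reduces the accumulated error along a path from $H\bar S/N$ to $\sqrt H\bar S/N$. Lemma 3.1 then squares this error. See Appendix B. $\square$

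**Theorem 4.2.** *Let $S\ge5$, $H\ge8$, $\delta\le1/4$ and $\epsilon\le c$. Then*
$$\mathsf N_{\rm sim}\ge c\,\frac{H^{3/2}S^2A}{\sqrt\epsilon\,\log S}+c\,\frac{H^3SA}{\epsilon}.$$

*Proof sketch.* For the first term, we hide independent entropy differences of size $\sqrt{\epsilon/H}$ at a constant fraction of the triples. For the second, we perturb the probability of entering a region that produces entropy for $\Omega(H)$ steps. See Appendix E. $\square$

### 4.2 Comparative Analysis

**The role of the state space.** The term linear in $S$ pays for estimating expectations of a value function. The term quadratic in $S$ pays for estimating the reward. Up to logarithms, the latter dominates when $S\ge H^{3/2}/\sqrt\epsilon$.

**The role of the quadratic gap.** A first-order argument would ask for every entropy to accuracy $\epsilon/H$, which takes at least order $H\bar S/\epsilon$ samples per triple. The optimal algorithm replaces this term by $\bar S\sqrt{H/\epsilon}$.

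## 5. Online Interaction

### 5.1 Theoretical Results

**Theorem 5.1.** *For all $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$,*
$$\mathsf N_{\rm on}\le C\,\frac{HS^2A}{\epsilon\log S}+C\,\frac{H^3SA\,\ell^8}{\epsilon}.$$
*The algorithm uses a deterministic number of episodes and returns a Markov policy.*

*Proof sketch.* A first exploration run identifies the triples that no policy reaches often. We kill trajectories there, and replay the run to obtain independent transition samples. A second exploration run supplies the entropy estimates. Its normalized coverage error satisfies $x(2t)\le C+C\log(C+x(t))$ and therefore stays bounded. This preserves the factor $1/\log S$. See Appendices C and D. $\square$

**Theorem 5.2.** *Let $S\ge5$, $H\ge8$, $\delta\le1/4$ and $\epsilon\le c$. Then*
$$\mathsf N_{\rm on}\ge c\,\frac{HS^2A}{\epsilon\log S}+c\,\frac{H^3SA}{\epsilon}.$$

*Proof sketch.* For the first term, we hide entropy differences of constant size in a region entered with probability of order $\epsilon/H$. The second term is obtained as in Theorem 4.2. See Appendix E. $\square$

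### 5.2 Comparative Analysis

**The role of access.** The two models have different hard instances. A simulator finds large errors cheaply wherever they occur, so its worst case consists of small errors everywhere, and these are squared. An online learner can face large errors in a rare region. Its loss is then linear in the probability of that region. This explains the exponents $1/2$ and $1$ of $1/\epsilon$ in the $S^2$ terms.

**The role of the state space.** When $\bar S\ge H^2\ell^8$, Theorems 5.1 and 5.2 agree up to an absolute constant. In this regime, $\epsilon\,\mathsf N_{\rm on}$ is of the order of the number of transition parameters divided by $\log S$.

## 6. Concluding Discussion

We found the minimax sample complexity of MTEE in both access models. Two logarithmic questions remain. We did not optimize the powers of $\ell$ in the $H^3SA/\epsilon$ term. We also do not know whether the first term of Theorem 4.1 needs its factor $\log(1/\delta)$. Stationary kernels are a natural next case, since there one estimation error can enter a trajectory many times.

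# Appendix

**Contents.** A. Planning with Estimated Models. B. Statistical Bounds with a Simulator. C. The Exploration Routine. D. Statistical Bounds for Online Interaction. E. Lower Bounds. F. Technical Lemmas.

**Conventions.** Every sample size $n$ in the upper bounds is polynomial in $Z/\epsilon$ and $\ell$. We take $C_0$ so large that $nZ/(\epsilon\delta)\le e^{\ell/10}$ and $R\le H\ell$. Then $CnZ$ events of probability at most $C\ell e^{-\ell/2}$ each have total probability at most $\delta/2$. "With high probability" refers to this union bound.

In each run, we regard the successive next states observed at $z$ as entries of an i.i.d. sequence drawn in advance. We also use the following standard martingale Chernoff bound.

**(MC)** For a fixed number of adapted variables $Y_t\in[0,b]$, with probability at least $1-2e^{-\ell}$, each of $\sum_tY_t$ and $\sum_t\mathbb E[Y_t\mid\text{past}]$ is at most twice the other plus $2b\ell$.

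## A. Planning with Estimated Models

Fix $\kappa$ and an estimated reward $\hat r$ with values in $[0,2+\log S]$. Call $z$ *active* if $h<H$ and $\kappa(z)<1$. For each active $z$, fix $m(z)\ge8R$, and let $\hat P_z$ be the empirical law of $m(z)$ fresh samples.

Run (1) with $(\hat r,\hat P,\kappa)$ to obtain $\hat V$ and $\hat\pi$. The values of $\hat V$ lie in $[0,R]$. Put
$$\zeta(z)=(1-\kappa(z))(\hat P_z-P_z)\hat V_{h+1},\qquad X(\tau)=\sum_{z\in\tau}(\hat r-r^*+\zeta)(z),$$
with $\zeta=0$ at inactive triples. By backward induction, $\hat\pi=\pi_{\hat r+\zeta}$ under the true kernel.

Let $\hat q$ and $q^*$ be the true laws of the killed trajectories of $\hat\pi$ and $\pi_{r^*}$. Write $\hat{\mathbb E}$ and $\mathbb E^*$ for the corresponding expectations. The two laws have the same support. Applying Lemma 3.1 to both rewards and adding gives
$$\mathcal J:=\mathrm{KL}(\hat q\|q^*)+\mathrm{KL}(q^*\|\hat q)=(\hat{\mathbb E}-\mathbb E^*)X.\tag{2}$$
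Let $\psi(y)=e^y-1-y$.

**Lemma A.1.** *If $|X|\le\alpha+\beta+\gamma$ for nonnegative functions $\alpha,\beta,\gamma$ of the path, then*
$$\mathcal J\le(\hat{\mathbb E}+\mathbb E^*)(2\alpha+\beta^2)+\tfrac12\mathbb E^*\psi(4\gamma).$$

*Proof.* Split $X=X_1+X_2+X_3$ with $|X_1|\le\alpha$, $|X_2|\le\beta$ and $|X_3|\le\gamma$. The first part contributes at most $(\hat{\mathbb E}+\mathbb E^*)\alpha$ to (2).

For the second part, $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$ and Cauchy–Schwarz give
$$(\hat{\mathbb E}-\mathbb E^*)X_2\le\sqrt{\tfrac12\mathcal J\,(\hat{\mathbb E}+\mathbb E^*)\beta^2}\le\tfrac14\mathcal J+\tfrac12(\hat{\mathbb E}+\mathbb E^*)\beta^2.$$

For the third, the Donsker–Varadhan inequality gives $4\hat{\mathbb E}X_3\le\mathcal J+\log\mathbb E^*e^{4X_3}$. Since $\log x\le x-1$ and $\psi(y)\le\psi(|y|)$, it follows that $(\hat{\mathbb E}-\mathbb E^*)X_3\le\frac14\mathcal J+\frac14\mathbb E^*\psi(4\gamma)$. Add the three bounds and rearrange. $\square$

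Summing over the active triples of $\tau$, define
$$v(\tau)=\sum\frac{\mathrm{Var}_{P_z}(\hat V_{h+1})}{m(z)},\qquad u(\tau)=\sum\frac R{m(z)}.$$

**Lemma A.2.** *With high probability, there is a function $T\ge0$ of the path such that $\mathbb E^*(e^T-1)\le e^{-\ell/2}$ and, on every path,*
$$\Big|\sum_{z\in\tau}\zeta(z)\Big|\le16v+2\ell u+3\sqrt{\ell v}+T/8.$$

*Proof.* Take $T=0$ on paths without active triples. Fix any other path, and let $\bar\theta\ge8$ be the minimum of $m(z)/R$ over its active triples.

Given the samples of the steps after $h$, the function $\hat V_{h+1}$ is fixed. For $|\theta|\le\bar\theta$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ bounds the conditional mean of $e^{\theta\zeta(z)}$ by $\exp(\theta^2\mathrm{Var}_{P_z}(\hat V_{h+1})/m(z))$. Integrating out the steps $1,2,\dots$ in turn yields
$$\mathbb E\exp\Big(\theta\sum\zeta-\theta^2v\Big)\le1.$$

Let $T$ be the maximum of $(\theta\sum\zeta-\theta^2v-\ell)_+$ over $\theta=\pm2^j$ with $8\le2^j\le\bar\theta$. There are at most $\ell$ such values, so $\mathbb E(e^T-1)\le\ell e^{-\ell}$. The law $q^*$ does not depend on the samples, so Markov's inequality gives the first claim.

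For each positive grid value, $|\sum\zeta|\le\theta v+\ell/\theta+T/8$. If $\sqrt{\ell/v}<8$, then $\theta=8$ bounds the first two terms by $16v$. Otherwise, take the largest grid value not exceeding $\sqrt{\ell/v}$. This bounds them by $3\sqrt{\ell v}+2\ell/\bar\theta$, and $1/\bar\theta\le u$. $\square$

## B. Statistical Bounds with a Simulator (Theorem 4.1)

Let $\Lambda=\log(12/\delta)$ and $\bar k=\lceil\frac12\log_2H\rceil$. For a large absolute constant $C_1$, let
$$N=\big\lceil C_1\big(\bar S\Lambda\sqrt{H/\epsilon}+H^2\ell^{10}/\epsilon\big)\big\rceil.$$

**Algorithm.** For each $z$ with $h<H$ and each $0\le k\le\bar k$, let $\hat r_k(z)$ be the estimate of Lemma F.1 from its own batch of $2^kN$ samples. Draw independent Bernoulli variables $I_k(z)$ with means $p_k=2^{-3k/2}$, and set
$$\hat r=\hat r_0+\sum_{k=1}^{\bar k}\frac{I_k}{p_k}(\hat r_k-\hat r_{k-1}).$$
Set $\hat r=0$ at step $H$. Then plan as in Appendix A with $\kappa=0$ and $m(z)=N$.

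A batch is queried only if the formula uses it. Since $\sum_kp_k2^k\le C$, the expected number of queries is at most $CZN$, as the theorem requires.

**Reward error.** Condition on all batches, queried or not, satisfying Lemma F.1. Put $\eta=\bar S/N+\ell^4H^{1/4}/\sqrt N$. Since $2^{k/2}\le CH^{1/4}$, we have $|\hat r_k-r^*|\le C\eta2^{-k}$. Write
$$\hat r-r^*=(\hat r_{\bar k}-r^*)+\sum_{k\ge1}\Big(\frac{I_k}{p_k}-1\Big)(\hat r_k-\hat r_{k-1}).$$
The first term sums to at most $C\eta\sqrt H$ in absolute value along any path.

Let $Y(\tau)$ be the path sum of the second term. Its summands are independent and centered. A summand at level $k$ has variance at most $C\eta^22^{-k/2}$ and magnitude at most $C\eta2^{k/2}$. Hence, for $\sigma=C\eta\sqrt H$, every summand is at most $\sigma$ in magnitude and $\mathrm{Var}\,Y(\tau)\le\sigma^2$. This gives $\mathbb Ee^{|Y(\tau)|/\sigma}\le2e<6$.

The choice of $N$ gives $\sigma^2\Lambda^2\le C\epsilon/C_1$. In particular, $8\sigma\Lambda\le1$ and $|\hat r-r^*|\le1$. Adding $1$ to both rewards changes neither the policies nor $X$, so the range condition of Appendix A may be assumed.

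By Markov's inequality, $\mathbb E^*e^{|Y|/\sigma}\le12/\delta$ with probability at least $1-\delta/2$. Jensen's inequality then gives $\mathbb E^*e^{|Y|/(\sigma\Lambda)}\le e$. Since $\psi(ty)\le t^2\psi(y)$ for $t\in[0,1]$ and $y\ge0$,
$$\mathbb E^*\psi(8|Y|)\le C\sigma^2\Lambda^2.\tag{3}$$

**Transition error.** We have $N\ge R^2\ell$. Conditioning on later steps and applying Hoeffding's inequality gives $|\zeta|\le1$ everywhere, with high probability. Thus
$$\hat V_h(s)-P_z\hat V_{h+1}=\hat r(z)+\zeta(z)-\log\hat\pi(a|h,s)\le3+\log S-\log\hat\pi(a|h,s).$$
Under either $\hat q$ or $q^*$, the mean of $-\sum_h\log\hat\pi(a_h|h,s_h)$ is at most $H\log A+\mathcal J$. Shifting the index of the squared values and using $x^2-y^2\le2R(x-y)_+$ on $[0,R]$, we obtain under either law
$$\mathbb E\sum_h\mathrm{Var}_{P_{z_h}}(\hat V_{h+1})\le\mathbb E\sum_h\big[\hat V_h(s_h)^2-(P_{z_h}\hat V_{h+1})^2\big]\le2R(2R+\mathcal J).\tag{4}$$

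**Conclusion.** Apply Lemmas A.1 and A.2 with
$$\alpha=16v+2\ell u,\qquad\beta=C\sigma+3\sqrt{\ell v},\qquad\gamma=|Y|+T/8.$$
Convexity gives $\psi(4\gamma)\le\frac12\psi(8|Y|)+\frac12\psi(T)$, and $u\le HR/N$. By (3) and (4),
$$\mathcal J\le\frac{C\ell R(R+\mathcal J)}N+C\sigma^2\Lambda^2+e^{-\ell/2}.$$
For large $C_1$, the coefficient of $\mathcal J$ on the right is at most $1/2$, and the remaining terms total at most $\epsilon/2$. Hence $G(\hat\pi)\le\mathcal J\le\epsilon$. $\square$

## C. The Exploration Routine

The routine $\mathrm{Explore}(B)$ has a cap $B\in\{1,H\}$ and runs for $n$ episodes, where $n$ is a power of two. Put $\lambda=HB\ell^5$ and $b(N)=\lambda/(N+\lambda)$. Let $N_t(z)$ count the visits to $z$ in the first $t$ episodes.

Episode $t$ follows a greedy policy for
$$Q_t(z)=\min\{B,\ b(N_{t-1}(z))+\bar U_t(z)\},\qquad V_{t,h}(s)=\max_aQ_t(h,s,a).$$
At step $H$, set $\bar U_t=0$. Every other triple runs its own copy of Lemma F.2. On a visit in episode $t$, that copy receives the function $V_{t,h+1}/B$ and the observed next state. We set $\bar U_t(z)=B\min_{i\le N_{t-1}(z)}(U_i)_+$. The functions $V_{t,h}$ are nonincreasing in $t$, as the lemma requires.

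**Lemma C.1.** *With high probability, the final counts satisfy the following for every policy $\pi$.*

*(a) If $B=1$, then $\mathbb E_\pi\min\{1,\sum_hb(N_n(z_h))\}\le C\lambda Z\ell/n$.*

*(b) If $B=H$, then $\mathbb E_\pi\sum_h1/(N_n(z_h)+\lambda)\le CZ/n$.*

*Proof.* Define $W(t)=\max_\pi\mathbb E_\pi\min\{B,\sum_hb(N_t(z_h))\}$, which is nonincreasing in $t$. Lemma F.2 and monotonicity give $\bar U_t(z)\ge P_zV_{t,h+1}$. By backward induction, $V_{t,1}(s_1)\ge W(t-1)$.

Along the trajectory of episode $t$, define
$$F_t=\sum_hb(N_{t-1}(z_h)),\qquad D_t=\sum_h\big(\bar U_t(z_h)-P_{z_h}V_{t,h+1}\big)_+.$$
Write $\mathbb E_t$ for expectation given the earlier episodes. Unrolling the definition of $Q_t$ under the greedy policy gives
$$\mathbb E_tV_{t,h}(s_h)\le\mathbb E_t(F_t+D_t)\quad\text{for every }h.\tag{5}$$

*Step 1: the total overestimate.* Let $F=\sum_tF_t$ and $D=\sum_tD_t$. The inequality $1/y\le2\log(1+1/y)$ for $y\ge1$ gives
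$$\sum_{i=t+1}^{t'}F_i\le2\lambda\sum_z\log\frac{N_{t'}(z)+\lambda}{N_t(z)+\lambda}.\tag{6}$$
In particular, $F\le2\lambda Z\ell$. By (5) and two uses of (MC),
$$\sum_{t,h}P_{z_h}V_{t,h+1}\le4H(F+D)+CH^2B\ell.$$
Sum Lemma F.2 over the triples with $\theta=1/(8H\ell)$. This yields $D\le(F+D)/(2\ell)+CZHB\ell^5$, and hence $D\le C\lambda Z$.

Now (5) and (MC) give, on the window $(0,n]$ and on each dyadic window $(t,2t]$,
$$(t'-t)\,W(t')\le2\sum_{i=t+1}^{t'}F_i+C\lambda Z,\tag{7}$$
where $(t,t']$ denotes the window. The window $(0,n]$ proves (a).

*Step 2: removing the logarithm.* If $B=H$, the cap in $W$ has no effect. Let $x(t)=tW(t)/(\lambda Z)$, and let $t$ be a power of two. In each episode after $t$, the sum $\sum_hb(N_t(z_h))$ lies in $[0,H]$ and has conditional mean at most $W(t)$. By (MC),
$$\sum_z\frac{N_{2t}(z)-N_t(z)}{N_t(z)+\lambda}\le\frac{2tW(t)+2H\ell}\lambda\le Z\big(2x(t)+1\big).$$
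Jensen's inequality bounds (6) on $(t,2t]$ by $2\lambda Z\log(2+2x(t))$. Substituting into (7),
$$x(2t)\le8\log\big(2+2x(t)\big)+C.$$
Choose an absolute constant $x_*\ge1$ with $8\log(2+2x_*)+C\le x_*$. Since $x(1)\le1$, induction gives $x(n)\le x_*$, which is (b). $\square$

## D. Statistical Bounds for Online Interaction (Theorem 5.1)

Let $n$ be the least power of two above $C_1Z(\bar S+H^2\ell^8)/\epsilon$. Put $\lambda_1=H\ell^5$ and $\lambda_2=H^2\ell^5$. The algorithm uses $3n$ episodes.

1. Run $\mathrm{Explore}(1)$, with final counts $N^{(1)}$. Set $\kappa=\min\{1,\lambda_1/N^{(1)}\}$ and $m=\lceil N^{(1)}/8\rceil$.
2. Run $\mathrm{Explore}(H)$, with final counts $N^{(2)}$. Compute $\hat r(z)$ from this run by Lemma F.1. Set $\hat r=0$ at unvisited triples and at step $H$.
3. Replay the $n$ policies of step 1. At each active $z$, form $\hat P_z$ from the first $m(z)$ new samples. Return the policy $\hat\pi$ of Appendix A.

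**The replay has enough samples.** An active triple has $N^{(1)}>\lambda_1$, so $m\ge8R$. By (MC), applied to the first run and to the replay, it is visited at least $N^{(1)}/4-C\ell\ge N^{(1)}/8$ times in step 3.

We analyze the estimator that always reads the first $m(z)$ entries of the sequence drawn in advance for the replay. These entries are independent of steps 1 and 2. With high probability, this estimator coincides with the actual one.

**Killing costs little.** We have $\kappa\le2\lambda_1/(N^{(1)}+\lambda_1)$. By Lemma C.1(a), every policy is killed with probability at most $\rho=C\lambda_1Z\ell/n$. For a Markov policy, $0\le\Phi-\Phi_{r^*,\kappa}\le R\rho$. Therefore
$$G(\hat\pi)\le\mathcal J+R\rho\le\mathcal J+CH^2Z\ell^7/n.\tag{8}$$

**Transition error.** Along a killed trajectory, the mean of $\sum_{z\in\tau}\kappa(z)$ equals the probability of being killed. Active triples satisfy $1/m\le8\kappa/\lambda_1$. Hence, under every policy,
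$$\mathbb E_\pi(\ell v+\ell u)\le C\ell R^2\rho/\lambda_1\le CH^2Z\ell^4/n.\tag{9}$$

**Reward error.** Apply Lemma F.1 to every triple and every sample size up to $n$. Where $N^{(2)}<\lambda_2$, use $|\hat r-r^*|\le\ell$ instead. With $w=1/(N^{(2)}+\lambda_2)$, both cases give
$$|\hat r-r^*|\le C(\bar S+\lambda_2\ell)\,w+C\ell^4\sqrt w.$$
Lemma C.1(b) gives $\mathbb E_\pi\sum_{z\in\tau}w(z)\le CZ/n$ for all $\pi$, and killing only decreases this sum.

**Conclusion.** Apply Lemmas A.1 and A.2 with $\gamma=T/8$ and
$$\alpha=C(\bar S+\lambda_2\ell)\sum_{z\in\tau}w(z)+16v+2\ell u,\qquad\beta=C\ell^4\sum_{z\in\tau}\sqrt{w(z)}+3\sqrt{\ell v}.$$
Using $(\sum\sqrt w)^2\le H\sum w$ together with (8) and (9),
$$G(\hat\pi)\le\frac{CZ(\bar S+H^2\ell^8)}n+e^{-\ell/2}\le\epsilon.\qquad\square$$

## E. Lower Bounds (Theorems 4.2 and 5.2)

We use random MDPs of the following form. There is a set of *decision points* $(h,s)$, each reached with the same fixed probability $\rho$ under every policy. At each one, $\lfloor A/2\rfloor$ actions are *unknown arms* and the others are reference actions. Each unknown arm $z$ is paired with its own reference action $z'$.

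There are $M$ unknown arms in total. Independently, each receives a uniform sign $\sigma_z$ and a kernel drawn from a prior $\Pi_{\sigma_z}$. All other kernels are fixed. Let $Q^*$ and $\pi^*$ solve (1) with $r=r^*$ and $\kappa=0$.

**Lemma E.1.** *Suppose that:*

*(i) the laws of $m$ samples from a kernel drawn from $\Pi_+$ or from $\Pi_-$ are within total variation $1/10$;*

*(ii) almost surely $\sigma_z(Q^*(z)-Q^*(z'))\ge\eta$, and the values of $Q^*$ at each decision point differ by at most an absolute constant.*

*If a learner observes at most $Mm/10$ samples from unknown arms in expectation, then its gap is at least $c\rho\eta^2M/A$ with probability greater than $1/4$.*

*Proof.* Let $\bar\pi(\cdot|h,s)$ be the conditional law of $a_h$ given $s_h=s$ under the output policy. It depends only on that policy and on the kernels before step $h$. Guess $\sigma_z=+$ if $\bar\pi$ gives $z$ more probability than $z'$, and guess $-$ otherwise.

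Fix $z$, and abort the learner with a fixed guess if it needs an $(m+1)$st sample from $z$. All other arms can be simulated, so this is a test of $\sigma_z$ from $m$ samples. By (i), it errs with probability at least $0.45$. By Markov's inequality, the abort probability averaged over $z$ is at most $0.1$. The expected fraction of wrong guesses is therefore at least $0.35$. So this fraction is at least $0.1$ with probability at least $0.25/0.9>1/4$.

Lemma 3.1, convexity, and the Hellinger lower bound on KL divergence give
$$G\ge\rho\sum_{(h,s)}\sum_a\Big(\sqrt{\bar\pi(a|h,s)}-\sqrt{\pi^*(a|h,s)}\Big)^2.$$
A pair with a wrong guess contributes at least $\frac12(\sqrt{\pi^*(z)}-\sqrt{\pi^*(z')})^2$ to the inner sum. By (ii), this is at least $c\eta^2/A$. $\square$

**The term $H^3SA/\epsilon$.** Take one waiting state, two good states, one bad state and $S-4$ decision states. The agent starts in the waiting state. Regardless of its actions, it arrives at a uniform decision state at a step uniform on $\{2,\dots,\lfloor H/2\rfloor\}$.

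An unknown arm moves to the first good state with probability $\frac12+\sigma_zw/H$, where $w\le1$, and to the bad state otherwise. For a reference action this probability is $\frac12$. Each good state moves to a uniform good state. The bad state is absorbing.

At step $h+1$, the values of the good and bad states differ by $(H-h-1)\log2\in[H/4,H]$. The immediate entropies of $z$ and $z'$ differ by at most $4w^2/H^2$. Thus (ii) holds with $\eta=w/8$. By Pinsker's inequality, (i) holds with $m=\lfloor cH^2/w^2\rfloor$.

Here $M\ge cHSA$ and $\rho M/A\ge c$. Taking $w=C\sqrt\epsilon$ makes the gap in Lemma E.1 exceed $\epsilon$. A query in either model yields at most one sample from an unknown arm. Hence $cH^3SA/\epsilon$ queries are necessary.

**The $S^2$ terms.** For bounded $S$, these follow from the previous bound. Assume that $S$ is large enough for Lemma F.3 with $k=S-2$. Take an absorbing sink and ordinary states $0,\dots,k$, and fix $p,w\in(0,1]$.

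- At step $1$, every action leads to a uniform ordinary state with probability $p$, and to the sink otherwise.
- At later odd steps, every ordinary state moves to a uniform ordinary state.
- At even steps $h<H$, the ordinary states are decision points, with $P_z=(1-w)\delta_0+w\tilde P_z$.

For an unknown arm, $\tilde P_z$ is a law on $\{1,\dots,k\}$ drawn from the prior of Lemma F.3 with sign $\sigma_z$. For a reference action, it is a fixed law on this set with entropy $h_0$.

After a decision step, the optimal value is the same at all ordinary states. So $Q^*(z)$ equals $w\,\mathrm{Ent}(\tilde P_z)$ plus a term that does not depend on the action. Thus (ii) holds with $\eta=cw$.

Put $m=\lfloor m_0/(100w)\rfloor$. Among $m$ draws from $P_z$, more than $m_0$ come from $\tilde P_z$ with probability at most $1/100$. Thus (i) holds, and $m\ge c\bar S/w$.

Finally, $\rho=p/(S-1)$ and $M\ge cHSA$. By Lemma E.1, a gap below $cpHw^2$ requires $cHSA\bar S/w$ samples from unknown arms in expectation.

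- *Simulator.* Take $p=1$ and $w=C\sqrt{\epsilon/H}$. Then $cH^{3/2}SA\bar S/\sqrt\epsilon$ queries are necessary.
- *Online.* Take $w=1$ and $p=C\epsilon/H$. Given the past, an episode yields at most $pH=C\epsilon$ such samples in expectation. So $cHSA\bar S/\epsilon$ episodes are necessary.

In each model, the larger of the two lower bounds is at least half their sum. $\square$

## F. Technical Lemmas

**Lemma F.1 (entropy estimation).** *From $N\ge1$ samples of a law $p$ on $S$ symbols, one can compute $\hat r\in[0,\log S]$ such that, with probability at least $1-Ce^{-\ell}$,*
$$|\hat r-\mathrm{Ent}(p)|\le C\big(\bar S/N+\ell^4/\sqrt N\big).$$

*Proof.* For $N\le8\ell$ the claim is trivial. Otherwise, let $m=N/2$ and use a $\mathrm{Poi}(m)$ number of the samples. This number exceeds $N$ with probability at most $e^{-\ell}$. The counts $n_s$ are independent Poisson variables with means $x_s=mp(s)$, and $\mathrm{Ent}(p)=\log m-\frac1m\sum_sx_s\log x_s$.

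For $x\ge0$,
$$x\log x=\int_0^\infty\frac{e^{-tx}-1+x(1-e^{-t})}{t^2}\,dt,$$
because both sides vanish at $0$ and $1$ and have second derivative $1/x$.

Let $L=\frac14\log S$ and $K_t\sim\mathrm{Poi}(L/t)$. Put $a_t(j)=(1-t)^j$ for $t\le2$, and $a_t(j)=(1-t)^j\Pr(K_t\ge j)$ for $t>2$. In the second case, $|a_t(j)|\le\mathbb E(t-1)^{K_t}\le e^L$. Define
$$\varphi(j)=\int_0^\infty\frac{a_t(j)-1+j(1-e^{-t})}{t^2}\,dt.$$
Let $\hat r$ be $\log m-\frac1m\sum_s\varphi(n_s)$, clipped to $[0,\log S]$.

*Bias.* Let $j\sim\mathrm{Poi}(x)$. For $t\le2$, $\mathbb Ea_t(j)=e^{-tx}$. For $t>2$ and $y=(t-1)x$, Taylor's formula gives
$$\mathbb Ea_t(j)-e^{-tx}=e^{-x}\int_0^y\mathbb E\Big[\frac{(-w)^{K_t}}{K_t!}\Big]e^{w-y}\,dw.$$
The inner expectation equals $e^{-L/t}J_0(2\sqrt{Lw/t})$, where the Bessel function satisfies $|J_0|\le1$. Hence
$$|\mathbb E\varphi(j)-x\log x|\le\int_2^\infty e^{-L/t}t^{-2}\,dt\le1/L.$$
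The bias before clipping is at most $S/(mL)=8\bar S/N$.

*Fluctuation.* For $t\le1$, we have $0\le e^{-tj}-(1-t)^j\le jt^2e^{-tj}$. Splitting the integral at $t=1$ gives $|\varphi(j)-j\log j|\le e^L+2$.

Let $d(j,x)=j\log(j/x)-j+x$ and $\bar x_s=\max\{x_s,1\}$. Chernoff's bound gives $\Pr(d(n_s,x_s)\ge y)\le2e^{-y}$, and $0\le d(j,\bar x_s)\le1+d(j,x_s)$. Therefore
$$\varphi(n_s)=(1+\log\bar x_s)\,n_s-\bar x_s+\xi_s,$$
where the $\xi_s$ are independent with sub-exponential norm at most $Ce^L=CS^{1/4}$.

By Bernstein's inequality, with probability at least $1-Ce^{-\ell}$, the sum of the linear terms deviates from its mean by at most $C\ell^{3/2}\sqrt m$. Likewise, $\sum_s\xi_s$ deviates by at most $CS^{3/4}\ell$, which is at most $C(\bar S+\ell^7)$ by Young's inequality. Divide by $m$. After clipping, the error is also at most $\ell$, and $\min\{\ell,\ell^7/N\}\le\ell^4/\sqrt N$. $\square$

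**Lemma F.2 (decreasing adaptive queries).** *In each of at most $n$ rounds, a function $g_i$ with values in $[0,1]$ is chosen from the past, and then $X_i\sim p$ is drawn. Assume that $g_1\ge g_2\ge\cdots$ pointwise. There are estimates $U_i$, computed from the first $i$ rounds and with $U_0=1$, such that the following holds with probability at least $1-Cne^{-\ell}$. For all rounds $i,N\ge1$ and all $\theta\in(0,1]$,*
$$U_i\ge pg_i,\qquad\sum_{i=1}^NU_{i-1}\le(1+\theta)\sum_{i=1}^Npg_i+\frac{C\ell^4}\theta.$$

*Proof.* Set $U_i=1$ for $i<4$. For $i\ge4$, let $J=\lfloor\log_2i\rfloor-2$. For $0\le j\le J$, the last complete dyadic block of length $2^j$ starts at
$$f_j=(\lfloor i/2^j\rfloor-1)2^j+1.$$
These indices satisfy $i=f_0\ge\dots\ge f_J>i/2$ and $f_j>i-2^{j+1}$.

For a function $g$ with empirical mean $\bar g$ on this block, put $E_j^\pm(g)=\big(\sqrt{\bar g}\pm\sqrt{\ell/2^j}\big)_+^2$. Define
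$$U_i=E_J^+(g_{f_J})-\sum_{j<J}E_j^-(g_{f_{j+1}}-g_{f_j}).$$

Each function here takes values in $[0,1]$ and is determined before the samples of its block. There are at most $2n$ blocks, each used with at most two functions. The Chernoff–Hoeffding bound and $\mathrm{kl}(x\|y)\ge(\sqrt x-\sqrt y)^2$ give $|\sqrt{\bar g}-\sqrt{pg}|\le\sqrt{\ell/2^j}$ for all of them, with the stated probability.

Write $a_i=pg_i$. Telescoping gives $U_i\ge a_i$ and
$$U_i-a_i\le\frac{4\ell}{2^J}+4\sqrt{\frac{\ell a_{f_J}}{2^J}}+4\sum_{j<J}\sqrt{\frac{\ell(a_{f_{j+1}}-a_{f_j})}{2^j}}.$$
Let $\bar a_i=a_{\lceil i/2\rceil}+1/n$ and $y_i=\log(a_i+1/n)$. Then $a_{f_J}\le\bar a_i$ and $a_{f_{j+1}}-a_{f_j}\le\bar a_i(y_{f_{j+1}}-y_{f_j})$. Applying the AM–GM inequality to the $J+1\le\ell$ square roots,
$$U_i-a_i\le\frac\theta2\bar a_i+\frac{C\ell^2}\theta\Big[2^{-J}+\sum_{j<J}2^{-j}(y_{f_{j+1}}-y_{f_j})\Big].$$

Now sum over $4\le i<N$. We have $\sum\bar a_i\le2\sum_{i\le N}a_i+1$ and $\sum2^{-J}\le\sum8/i\le C\ell$. For fixed $j$, each decrement $y_k-y_{k+1}$ is counted by at most $2^{j+2}$ indices $i$. The decrements total at most $\log(n+1)\le\ell$. So the brackets sum to at most $C\ell^2$, which proves the claim. $\square$

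**Lemma F.3 (indistinguishable entropies).** *For every sufficiently large $k$, there are priors $\Pi_\pm$ on laws over $\{1,\dots,k\}$, a number $h_0\in[0,\log k]$ and an integer $m_0\ge ck/\log k$ with two properties. Under $\Pi_\sigma$, almost surely $c\le\sigma(\mathrm{Ent}(P)-h_0)\le C$. The laws of $m_0$ samples under the two priors are within total variation $1/20$.*

*Proof.* Let $D=\lceil6\log k\rceil$ and $\mathcal Y=\{0,2,3\}\cup\{i^2:1\le i\le D\}$. Define weights $\omega$ by the partial fraction expansion
$$\sum_{y\in\mathcal Y}\frac{\omega(y)}{t+y}=\frac1t\prod_{y\ne0}\frac y{t+y}.$$
Then $\omega(0)=1$. The right side is $O(t^{-D-3})$ at infinity, so $\sum_y\omega(y)y^j=0$ for $0\le j\le D$.

For $y\ne0$, we have $|\omega(y)|=\prod_{y'\ne0,y}y'/|y'-y|$. This is uniformly bounded for $y=2,3$. For $y=i^2$, it equals
$$\frac{2(D!)^2}{(D-i)!\,(D+i)!}\cdot\frac6{|i^2-2|\,|i^2-3|}\le\frac C{i^4}.$$
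Hence $\sum_y|\omega(y)|(1+y+y\log y)\le C$. Moreover, the identity $y\log y=\int_0^\infty\big(\frac y{1+t}-1+\frac t{t+y}\big)dt$ gives
$$\sum_y\omega(y)\,y\log y=\int_0^\infty\prod_{y\ne0}(1+t/y)^{-1}dt\ge\Big(\sum_{y\ne0}1/y\Big)^{-1}\ge\frac25.$$

Normalize the positive and negative parts of $\omega$ to probability laws. They share their first $D$ moments. Their common mean $\mu$ lies in $[1,C]$, since the negative part has no mass at $0$. Their expectations of $Y\log Y$ differ by an amount in $[c,C]$.

*Entropies.* Draw $Y_1,\dots,Y_k$ independently from one of the two laws, and let $P=Y/\sum_iY_i$. Since $Y_i\le D^2$, Chebyshev's inequality gives, with probability $1-o(1)$,
$$\mathrm{Ent}(P)=\log(k\mu)-\mathbb E[Y\log Y]/\mu+o(1).$$
Condition on this event. Let $h_0$ be the midpoint of the two centers, and call the prior with the larger entropy $\Pi_+$. The conditioning changes total variation distances by $o(1)$.

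*Samples.* Let $a=1/(8D)$, and consider independent counts $\mathrm{Poi}(aY_i)$. Expand $e^{-ay}(ay)^j/j!$ in powers of $y$. The terms of degree at most $D$ cancel between the two laws. After summing over $j$, the two laws of one count differ in total variation by at most
$$C\sum_{d>D}\frac{(2aD^2)^d}{d!}\le C(e/4)^D\le Ck^{-2}.$$
So the two count vectors are within total variation $C/k$.

Listed in random order, the counts form an i.i.d. sample from $P$ of size $\mathrm{Poi}(a\sum_iY_i)$. This size is at least $m_0=\lfloor ak/2\rfloor$ with probability $1-o(1)$. The two laws of $m_0$ samples are therefore within total variation $o(1)$. $\square$
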